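\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\mf}{m_{\mathrm{full}}}

\begin{document}

\title{On the Coverage of ``Model Confidence Bounds for Variable Selection'' without Selection Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

The model confidence bounds of \citet{Li19} are two nested models, computed by the bootstrap, that are meant to enclose the true model with probability $1-\alpha$. \citet[Proposition 2]{LPK19} showed that their minimal coverage probability tends to zero if the selector is consistent, the bootstrap reproduces the selected model, and $X'X/n$ is bounded. They left open what happens for conservative selectors such as AIC, and for a growing number of regressors. We show that, under the residual bootstrap, consistency is not needed for the collapse. It occurs for information criteria, SCAD, MCP and the Lasso, for \emph{every} design and \emph{every} nonrandom tuning, whenever $p\to\infty$ and $p/n\to0$. We also compute the exact limit for orthogonal designs of fixed dimension, where conservative selectors can give valid bounds.

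Let $Y=X\theta+\epsilon$ with $\epsilon\sim N(0,\sigma^2I_n)$, where $X$ is a nonstochastic $n\times p$ matrix of rank $p$ with columns $x_j$. Put $m^*(\theta)=\{j:\theta_j\ne0\}$ and $\mf=\{1,\dots,p\}$, and fix $0<\alpha<1$ and $\sigma^2>0$. Let $\hat r(m_1,m_2)$ be the proportion of the $B$ bootstrap models $\hat m^{(b)}$ that satisfy $m_1\subseteq\hat m^{(b)}\subseteq m_2$. Among the pairs with $\hat r\ge1-\alpha$, program (2) of \citet{Li19} keeps those of smallest width $|m_2|-|m_1|$, and among these it takes a pair $(\hat m_L,\hat m_U)$ with the largest $\hat r$. [We allow $B=\infty$, meaning the exact bootstrap distribution. All ties are broken by arbitrary measurable rules.] Our object is
\[
CP_n=\inf_{\theta\in\mathbb R^p}P_\theta\big(\hat m_L\subseteq m^*(\theta)\subseteq\hat m_U\big).
\]

We begin with a finite-sample inequality. Call variable $j$ \emph{decided} if $j\in\hat m_L$ or $j\notin\hat m_U$, so that the width is the number of undecided variables.

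\begin{proposition}\label{p1}
Let $\theta\in\mathbb R^p$, let $N=\{j:\theta_j=0\}$, and let $D$ be the number of decided variables in $N$. For every $n$, $X$, $B$, selector and bootstrap scheme,
\[
CP_n\le\min\big\{P_\theta(\hat m_L\cap N=\emptyset),\ P_\theta(N\subseteq\hat m_U),\ E_\theta 2^{-D}\big\}.
\]
\end{proposition}

\begin{proof}
For $A\subseteq N$, add $h>0$ to the coordinates of $\theta$ in $A$. Coverage at the new parameter implies $\hat m_L\cap N\subseteq A\subseteq\hat m_U$. Let $h\to0$ with $n$ fixed. The law of $Y$ converges in total variation. So does the law of the bounds, because their conditional law given $Y$ is free of the parameter. Hence $CP_n\le P_\theta(\hat m_L\cap N\subseteq A\subseteq\hat m_U)$. Now take $A=\emptyset$, take $A=N$, or average over all $A$, noting that exactly $2^{|N|-D}$ sets satisfy both inclusions.
\end{proof}

This is a fixed-$n$ version of the contiguity argument of \citet{LPK19}, of a kind familiar from one-sided inference \citep{Don88}. It already removes the design condition from their result. Indeed, by their Proposition 1, the assumptions $P(\hat m\ne m^*)=o(1)$ and $P(\hat m^{(b)}\ne\hat m)=o(1)$, used only at $\theta=0$, give $P_0(\hat m_U=\emptyset)\to1$ and therefore $CP_n\to0$. For a conservative selector, however, $\hat m_U$ may be the full model with probability tending to one, and a different argument is needed.

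We consider $\hat m=m^*(\hat\theta)$, where $\hat\theta$ is a global minimizer of one of the following criteria:
\begin{align*}
\text{(IC)}\quad&\|Y-X\theta\|^2\exp\big(C\,|m^*(\theta)|/n\big),\\
\text{(FP)}\quad&\|Y-X\theta\|^2+C\textstyle\sum_j q\big(\|x_j\|\,|\theta_j|/\sqrt C\big),\\
\text{(L)}\quad&\tfrac12\|Y-X\theta\|^2+\textstyle\sum_j\lambda_j|\theta_j|.
\end{align*}
The tuning parameters $C,\lambda_1,\dots,\lambda_p>0$ are nonrandom. The information criteria (IC) include AIC ($C=2$) and BIC ($C=\log n$). In (FP), $q$ is a fixed lower semicontinuous function with $q(0)=0$ and $\min(x/a,1)\le q(x)\le1$ for some $a>0$. These flat penalties include SCAD and MCP with standardized regressors. Finally, (L) is the Lasso with arbitrary weights. Write $\Sigma=(X'X)^{-1}$, and let $R$ be the corresponding correlation matrix.

The same criterion is applied to the residual bootstrap samples $Y^{(b)}=X\bar\theta+\epsilon^{(b)}$. The center $\bar\theta$ is either $\hat\theta$ or the least-squares estimator $\hat\theta_{LS}$. The entries of $\epsilon^{(b)}$ are drawn independently from the centered entries of $\hat\epsilon$, which is either $Y-X\hat\theta_{LS}$ or $Y-X\hat\theta$. [For (L) we admit the second choice of $\hat\epsilon$ only if $\sum_{i,j}\lambda_i\lambda_j|\Sigma_{ij}|=o(n)$, so that shrinkage does not distort the residuals.] Here is the main result.

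\begin{proposition}\label{p2}
Let $p$, $X$, $B$ and the tuning parameters depend on $n$ in any way, subject to $p/n\to0$.

(a) If $p\to\infty$, then for each of (IC), (FP) and (L),
\begin{equation}\label{main}
\inf_{\theta\in\mathbb R^p}P_\theta\big(\hat m_L\subseteq m^*(\theta)\subseteq\hat m_U\big)=o(1).
\end{equation}

(b) For (IC) and (FP), statement \eqref{main} holds without $p\to\infty$ if $C\to\infty$, or if $C\to0$, or if there are three indices whose pairwise correlations $R_{ij}$ all tend to one in absolute value.
\end{proposition}

\begin{proof}
Rescaling $Y$ and the tuning, we take $\sigma=1$. It suffices to prove \eqref{main} along a further subsequence of any subsequence, so we pass to subsequences freely. In particular, $B$ is a finite constant or $B\to\infty$ (which includes $B=\infty$), and $C\to c^2\in[0,\infty]$. We write ``whp'' for ``with probability tending to one''. One bootstrap sample is denoted by $Y^\circ=X\bar\theta+\epsilon^\circ$, and quantities computed from it carry the same superscript.

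\emph{Step 1: reduction to a subset of the variables.} Let $u_j$ be the $j$-th column of $X\Sigma$ divided by $\Sigma_{jj}^{1/2}$. Then $u_i'u_j=R_{ij}$ and $u_j'X\theta=\theta_j/\Sigma_{jj}^{1/2}$. Put
\[
t_j=u_j'Y,\qquad \beta_j=u_j'X\hat\theta,\qquad \bar t_j=u_j'X\bar\theta,\qquad d=X(\hat\theta_{LS}-\hat\theta).
\]
Thus $\beta_j=t_j-u_j'd$, the value $\bar t_j$ is $t_j$ or $\beta_j$, and $t_j^\circ=\bar t_j+u_j'\epsilon^\circ$. Let $RSS=\|Y-X\hat\theta_{LS}\|^2$. Comparison with $\hat\theta_{LS}$ gives $\|d\|^2\le RSS\,(e^{pC/n}-1)$ for (IC) and $\|d\|^2\le pC$ for (FP). For (L), with $w_i=\lambda_i\Sigma_{ii}^{1/2}$, the first-order conditions give $d=\sum_ig_iu_i$ and
\begin{equation}\label{kkt}
\beta_j=t_j-\textstyle\sum_iR_{ji}g_i,\qquad |g_i|\le w_i,\qquad g_i=w_i\,\mathrm{sign}(\beta_i)\ \text{ if }\beta_i\ne0.
\end{equation}

Given a set $S$ of indices, signs $s_i$ for $i\notin S$, and a vector $\mu$ in the span of $\{u_j:j\in S\}$ with $\|\mu\|=o(\sqrt n)$, we shall use the parameter defined by
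\[
X\theta=\mu+H\textstyle\sum_{i\notin S}s_ix_i .
\]
Unless stated otherwise, $s_i=1$. For $j\in S$ we have $t_j=u_j'(\mu+\epsilon)$, and $\theta_j=0$ if and only if $u_j'\mu=0$. If $H\to\infty$ with $n$ fixed, the bounds above keep $d$, $\epsilon^\circ$ and $d^\circ$ bounded in probability. Hence $s_i\beta_i$ and $s_i\beta_i^\circ$ diverge to $+\infty$ for $i\notin S$. We choose $H=H_n$ so large that, whp, all of them are positive, and for (FP) exceed $a\sqrt C$.

To treat (IC) and (FP) together, put $\Lambda(x)=x$ for (FP). For (IC) put $\Lambda(x)=n\log(1+x/RSS)$, $q(x)=I(x\ne0)$ and $a=1$. Let $\kappa_j=\|x_j\|\Sigma_{jj}^{1/2}$ and $q_j(x)=Cq(\kappa_j|x|/\sqrt C)$. Since $1/\kappa_j=u_j'x_j/\|x_j\|$, and $u_i'x_j=0$ for $i\ne j$,
\begin{equation}\label{kappa}
\kappa_j\ge1,\qquad 1/\kappa_j\le(1-R_{ij}^2)^{1/2}\quad(i\ne j).
\end{equation}
Whp the variables outside $S$ pay the maximal penalty. In that case $\beta_S$ minimizes
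\[
G(x)=\Lambda\big((t_S-x)'R_{SS}^{-1}(t_S-x)\big)+\textstyle\sum_{j\in S}q_j(x_j),\qquad x\in\mathbb R^S,
\]
and the quadratic form at $x=\beta_S$ equals $\|d\|^2$. [That form is the least value of $\|d\|^2$ compatible with $\beta_S$, and no change of the other coordinates can increase their penalty.] The same applies to $Y^\circ$. Call $j\in S$ \emph{small} if $q_j(\beta_j)<C$. A small index has $|\beta_j|\le a\sqrt C/\kappa_j$, and every other index has $\beta_j\ne0$.

For (IC) and (FP), the inequality $G(\beta_S)\le G(0)$ gives $\|d\|\le\|\mu\|+O_p(\sqrt p)$. For (L) we have $\|d\|^2\le\sum_{i,j}\lambda_i\lambda_j|\Sigma_{ij}|$. So $\|\hat\epsilon-\epsilon\|=o_p(\sqrt n)$ for every admitted choice of $\hat\epsilon$. The empirical distribution of $\epsilon$ tends to the standard normal law $\Phi$ in the $L_2$-Mallows distance \citep[Section 8]{BF81}. Hence so does the empirical distribution $\hat F$ of the centered residuals, in probability. Realize $\epsilon_i^\circ=\hat F^{-1}(\Phi(\eta_i))$, where $\eta\sim N(0,I_n)$ is independent of $Y$. Given $Y$, the differences $\epsilon_i^\circ-\eta_i$ are i.i.d.\ with mean zero and variance $o_p(1)$. Consequently, for unit vectors $u$ that depend at most on $Y$,
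\begin{equation}\label{couple}
u'\epsilon^\circ=u'\eta+o_p(1),\qquad RSS/n=1+o_p(1),\qquad RSS^\circ/n=1+o_p(1).
\end{equation}
In both samples, $\Lambda$ is thus increasing, has Lipschitz constant $1+o_p(1)$, and tends in probability to the identity, uniformly on bounded sets.

\emph{Step 2: two sufficient conditions.} If $m_1$ and $m_2$ depend only on $Y$, then $E\hat r(m_1,m_2)=P(m_1\subseteq\hat m^\circ\subseteq m_2)$. It follows that each of the following conditions implies \eqref{main}.
\begin{itemize}
\item[(I)] For some $S=\{j\}$ and $\mu=0$, the model $\hat m^\circ$ equals a nonrandom model whp.
\item[(II)] For some $S$ and $\mu=0$, and for every fixed $l$, there is a set $J\subseteq S$ of size $l$, depending only on $Y$, such that $J\subseteq\hat m^\circ$ whp.
\end{itemize}
Under (I), both bounds equal that model whp, so one of the first two terms in Proposition \ref{p1} tends to zero. Under (II), $\hat r(S^c\cup J,\mf)\to1$ in probability. Whp the width is then at most $|S|-l$, so at least $l$ variables in $N=S$ are decided. Proposition \ref{p1} gives $\limsup CP_n\le2^{-l}$ for every $l$.

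\emph{Step 3: Part (a) for the Lasso.} Take $S=\{j\}$ and $\mu=0$, and put $h_j(s)=\sum_{i\ne j}R_{ji}w_is_i$. By \eqref{kkt}, whp $\beta_j$ is obtained by soft-thresholding $t_j-h_j(s)$ at $w_j$, and likewise for $\beta_j^\circ$. Condition (I) holds in each of three cases, in which $j$ and $s$ may depend on $n$:
\begin{itemize}
\item If $w_j-|h_j(s)|\to\infty$, then $\bar t_j=O_p(1)$, and $\beta_j^\circ=0$ whp.
\item If $h_j(s)-w_j\to\infty$, then whp $\bar t_j\le|t_j|$ and $\beta_j^\circ<0$.
\item If $w_j\to0$, then $\beta_j^\circ\ne0$ whp, by \eqref{couple}.
\end{itemize}
As $h_j(-s)=-h_j(s)$, we may therefore assume that there is a constant $K$ such that $\big||h_j(s)|-w_j\big|\le K$ and $w_j\ge1/K$ for all $j$ and $s$.

Let $i(j)$ maximize $|R_{ji}|w_i$ over $i\ne j$. Giving all terms of $h_j(s)$ the same sign shows that $\sum_{i\ne j}|R_{ji}|w_i\le w_j+K$. Giving them alternating signs, in order of decreasing size, makes $|h_j(s)|$ at most the largest term. Hence
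\begin{equation}\label{partner}
|R_{j,i(j)}|w_{i(j)}\ge w_j-K,\qquad \sum_{i\notin\{j,i(j)\}}|R_{ji}|w_i\le2K .
\end{equation}
In the graph joining each $j$ to $i(j)$, no subgraph has more edges than vertices. Every subgraph thus has a vertex of degree at most two, and the graph is 3-colorable. Now let $S$ be a largest color class and $\mu=0$. Then $|S|\ge p/3$, and $i(j)\notin S$ for $j\in S$. Choose signs $e_j$ with $e_jR_{j,i(j)}\le0$. Whp $g_{i(j)}=w_{i(j)}$ in both samples for all $j\in S$. Then \eqref{kkt} and \eqref{partner} give
\[
e_j\beta_j\ge e_jt_j-3K,\qquad e_j\beta_j^\circ\ge e_jt_j^\circ-3K\ge e_jt_j-6K-|u_j'\epsilon^\circ|\qquad(j\in S).
\]

By \eqref{partner}, $\sum_{i\in S\setminus\{j\}}|R_{ji}|\le2K^2$ for $j\in S$. A function of $t_i$ and a function of $t_j$ have absolute correlation at most $|R_{ij}|$ \citep{Geb41}. So for each $T$, the number of $j\in S$ with $e_jt_j>T$ has mean $|S|\Phi(-T)$ and variance at most $|S|(1+2K^2)/4$. This number tends to infinity in probability. If $J$ indexes the $l$ largest $e_jt_j$, it follows that $\min_Je_jt_j\to\infty$ in probability, while $\max_J|u_j'\epsilon^\circ|=O_p(1)$. Thus (II) holds.

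\emph{Step 4: (IC) and (FP) with $c=\infty$ or $c=0$.} For $x\ne0$ we have
\begin{equation}\label{zero}
\begin{split}
\Lambda(t_j^2)-\Lambda((t_j-x)^2)&\le(1+o_p(1))\min(t_j^2,\,2|t_jx|),\\
q_j(x)&\ge\min(C,\,\sqrt C\kappa_j|x|/a),
\end{split}
\end{equation}
with a remainder that does not depend on $x$. Take $S=\{j\}$ and $\mu=0$. If $C\to\infty$, then \eqref{zero} gives $\beta_j=0$ whp. Hence $t_j^\circ=O_p(1)$, and $\beta_j^\circ=0$ whp for the same reason. If $C\to0$, then $\beta_j^\circ=0$ requires $\Lambda^\circ((t_j^\circ)^2)\le C$, which has vanishing probability by \eqref{couple}. In both cases (I) holds. From now on $0<c<\infty$.

\emph{Step 5: three correlations tending to one.} Label the three indices $0,1,2$ and let $S=\{0,1,2\}$. Changing signs of regressors, we may assume that the correlations tend to $+1$. Choose the labels so that the triangle with vertices $u_0,u_1,u_2$ has its largest angle at $u_0$. For $i=1,2$ write
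\[
u_i=u_0\cos\phi_i+v_i\sin\phi_i,\qquad \|v_i\|=1,\quad v_i'u_0=0,\quad 0<\phi_i\to0.
\]
The unit vector along $u_i-u_0$ is $v_i+o(1)$, and the angle at $u_0$ is at least $60$ degrees. So $v_1'v_2\le2/3$ eventually. Take $\mu=M(v_1-v_2)$, where $M\to\infty$, $M(\phi_1+\phi_2)\to0$ and $M=o(\sqrt n)$. Then $\theta_0=0$ and $v_1'\mu=-v_2'\mu\in[M/3,2M]$. We shall show that $0\in\hat m_L$ whp, which implies \eqref{main}.

Since $G(t_S)\le3C$, we have $\|d\|=O_p(1)$, and likewise $\|d^\circ\|=O_p(1)$. Each of the vectors $y=Y$, $X\hat\theta$, $Y^\circ$, $X\hat\theta^\circ$ therefore satisfies $u_0'y=O_p(1)$ and $v_i'y=v_i'\mu+O_p(1)$. Moreover, $(u_i-u_0)'y=\{v_i'y-\tan(\phi_i/2)u_0'y\}\sin\phi_i$. Hence, in probability,
\begin{equation}\label{sep}
\frac{t_1-t_0}{\sin\phi_1}\to\infty,\qquad \frac{t_2-t_0}{\sin\phi_2}\to-\infty,\qquad t_i-t_0\to0,
\end{equation}
and the same holds with $\beta$, $t^\circ$ or $\beta^\circ$ in place of $t$. By \eqref{kappa}, both $1/\kappa_0$ and $1/\kappa_i$ are at most $\sin\phi_i$. So \eqref{sep}, applied to $\beta$, shows that whp at most one index is small.

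For every $j\in S$ we have $\min G\le\Lambda(t_j^2)+2C$, as is seen by taking $x=t_S-t_jR_{Sj}$. If $j$ is the only small index, then $G(\beta_S)\ge\Lambda((t_j-\beta_j)^2)+q_j(\beta_j)+2C$. Because $\kappa_j\to\infty$, \eqref{zero} then forces $\beta_j=0$ and $\min G=\Lambda(t_j^2)+2C$, whp. If no index is small, then $\min G=3C$. Thus, whp, the variable with the least $|t_j|$ is the only one dropped if $\Lambda(t_j^2)<C$, and none is dropped if $\Lambda(t_j^2)>C$.

The same reasoning applies to $Y^\circ$. There $t_0^\circ=\bar t_0+u_0'\eta+o_p(1)$, and whp $t_2^\circ<t_0^\circ<t_1^\circ$ with differences $o_p(1)$. Hence, whp,
\begin{equation}\label{three}
\hat m^\circ=\begin{cases}
\mf\setminus\{1\}&\text{if }-c<\bar t_0+u_0'\eta<0,\\
\mf\setminus\{2\}&\text{if }0<\bar t_0+u_0'\eta<c,\\
\mf&\text{otherwise.}
\end{cases}
\end{equation}
Call these the main models. Let $f$ be the least of their three bootstrap frequencies, and let $\delta$ be the total frequency of all other models. Then $E\delta\to0$. If $B$ is a finite constant, $\delta=0$ whp. If $B\to\infty$, then \eqref{three}, $\bar t_0=O_p(1)$ and Chebyshev's inequality show that $f$ is bounded away from zero in probability. So, whp, $\delta<\min(\alpha,1-\alpha)$, and either $\delta=0$ or $\delta<f$.

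On this event the bounds enclose a main model, so $\hat m_U\supseteq S^c\cup\{0\}$. Suppose that $0\notin\hat m_L$. Adding $0$ to $\hat m_L$ lowers the width by one and lowers $\hat r$ by at most $\delta$. If $\delta=0$, or if neither $1$ nor $2$ is decided, the new pair still has $\hat r\ge1-\alpha$, contradicting minimality of the width. Otherwise we can make one decided variable in $\{1,2\}$ undecided so that a further main model is enclosed. [If only one is decided, release it. If both are, exactly one main model is enclosed; release $2$ if that model is $\mf\setminus\{2\}$, and release $1$ otherwise.] This restores the original width, with a net gain in $\hat r$ of at least $f-\delta>0$, contradicting maximality of $\hat r$. Hence $0\in\hat m_L$ whp. Together with Step 4, this proves Part (b).

\emph{Step 6: Part (a) for (IC) and (FP).} Partition $[-1,1]$ into intervals of length $1/k$, and color each pair of indices by the interval containing $R_{ij}$. By the theorem of \citet{Ram30}, if $p$ is large enough in terms of $k$, there are $k$ indices all of whose pairs have the same color. Letting $k$ grow slowly and passing to a subsequence, we obtain sets $S_n$ and a number $\rho$ with
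\[
|S_n|\to\infty,\qquad \max_{i\ne j\in S_n}|R_{ij}-\rho|\to0 .
\]
As $R$ is positive definite, $\rho\ge0$. If $\rho=1$, Step 5 applies. Suppose then that $\rho<1$, and take $\mu=0$ and $S\subseteq S_n$ with $|S|=k$.

Fix $k$ for the moment. Then $R_{SS}$ tends to the nonsingular matrix $\Gamma=(1-\rho)I_k+\rho\mathbf 1\mathbf 1'$. By \eqref{couple}, on an enlarged probability space,
\[
t_j=\sqrt\rho\,\zeta+\xi_j+o_p(1),\qquad u_j'\epsilon^\circ=\sqrt\rho\,\zeta^\circ+\xi_j^\circ+o_p(1)\qquad(j\in S).
\]
Here $\zeta,\zeta^\circ\sim N(0,1)$ and $\xi_j,\xi_j^\circ\sim N(0,1-\rho)$ are all independent, and $(\zeta^\circ,\xi^\circ)$ is independent of $Y$. We use the identity $y'\Gamma^{-1}y=\min_z\{z^2+\|y-\sqrt\rho\,z\mathbf 1\|^2/(1-\rho)\}$. It shows that, for some $\hat z$, the pair $(\hat z,\beta_S)$ minimizes
\[
F(z,x)=z^2+\sum_{j\in S}\left\{\frac{(\omega_j+\sqrt\rho\,(\zeta-z)-x_j)^2}{1-\rho}+q_j(x_j)\right\}
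\]
up to an additive $o_p(1)$, where $\omega_j=\xi_j$. [The minimizers of $G$ and of $\min_zF(z,\cdot)$ lie within $O_p(1)$ of $t_S$, and there the two functions differ by $o_p(1)$ uniformly.] The same holds for $\beta_S^\circ$, with $\zeta^\circ$ in place of $\zeta$ and with $\omega_j=\bar t_j+\xi_j^\circ$. Now let $k\to\infty$ so slowly that all these remainders are still $o_p(1)$, uniformly in $j$.

We claim that
\begin{equation}\label{close}
\max_{j\in S}|\beta_j-\omega_j|=O_p(1)
\end{equation}
for such an approximate minimizer whenever $\omega=\nu+\xi$, with $\nu$ independent of $\xi$ and $\|\nu\|^2=O_p(k)$. Put $\Delta=\sqrt\rho\,(\zeta-\hat z)$. Changing the single coordinate $\beta_j$ to $\omega_j+\Delta$ shows that $\max_j(\omega_j+\Delta-\beta_j)^2\le C+o_p(1)$. It remains to prove $\Delta=O_p(1)$.

Let $\varepsilon>0$. With probability at least $1-\varepsilon$, half of the $\nu_j$ lie in a fixed bounded interval. By the law of large numbers, given $\nu$, there is then $\gamma>0$ such that, with probability at least $1-\varepsilon-o(1)$, at least $\gamma k$ indices satisfy $\omega_j^2\le(1-\rho)C/2$. Taking $z=\zeta$, with $x_j=0$ for these indices and $x_j=\omega_j$ for the others, gives $\inf F\le\zeta^2+kC-\gamma kC/2$. Each index that is not small contributes at least $C$ to $F(\hat z,\beta_S)$. Hence at least $\gamma k/3$ indices are small, with probability at least $1-\varepsilon-o(1)$. One of them satisfies $\omega_j^2\le3\|\omega\|^2/(\gamma k)=O_p(1)$, as well as $|\beta_j|\le a\sqrt C$. This bounds $\Delta$ and proves \eqref{close}.

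For the data, \eqref{close} with $\nu=0$ gives $\bar t_j=t_j+O_p(1)$ uniformly in $j$, and $\|\bar t_S\|^2=O_p(k)$. For the bootstrap sample, \eqref{close} with $\nu=\bar t_S$ then gives $\beta_j^\circ=t_j+\xi_j^\circ+O_p(1)$ uniformly in $j$. Let $J$ index the $l$ largest $t_j$, $j\in S$. Then $\min_Jt_j\to\infty$ in probability, while $\max_J|\xi_j^\circ|=O_p(1)$. Thus (II) holds, and Part (a) is proved.
\end{proof}

Because the sequences in Proposition \ref{p2} are arbitrary, Part (a) is a uniform statement. For every $\varepsilon>0$ there is a number $p_0$, depending only on $\varepsilon$, $\alpha$ and $q$, such that
\[
CP_n\le\varepsilon\qquad\text{whenever }p\ge p_0\text{ and }n\ge p_0\,p,
\]
whatever the design, the tuning, $B$ and $\sigma^2$. [For the Lasso this refers to least-squares residuals. Otherwise a sequence of counterexamples would contradict Part (a).] The result therefore also bears on the fixed-$p$ framework of \citet{LPK19} as soon as $p\ge p_0$. Part (b) shows that for AIC three regressors can be enough. As $R$ is unaffected by rescaling the regressors, this can happen with $X'X/n$ bounded.

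Several devices in the proof have been used before. Large coefficients were used to reduce a selection problem to a smaller one by \citet{KL06} and \citet{KG09}, who bounded the coverage of naive confidence intervals after selection. The coupling of the bootstrap errors follows \citet{Fre81}. \citet{GS20} applied Ramsey's theorem to Gaussian correlation matrices in their study of support recovery. Also related is Section 9.1 of \citet{LB23}, which argues against using the collection of bootstrap Lasso models as a confidence set, on the ground that the Lasso may never select the true model. That argument does not settle the present question, since the bounds also enclose models that were never selected.

The condition $p\to\infty$ cannot be dropped from Part (a), and the choice of the center matters. Both facts follow from the next result. For $c>0$, put $\pi(x)=\Phi(x-c)+\Phi(-x-c)$, which is strictly increasing in $|x|$.

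\begin{proposition}\label{p3}
Let $p$ be fixed, let the columns of $X$ be orthogonal, and let $B\to\infty$ or $B=\infty$. Use (IC) with $C\to c^2$, or (L) with $\lambda_j/(\sigma\|x_j\|)\to c$ for all $j$, where $0<c<\infty$. Assume $\alpha<\pi(0)<1-\alpha$, and let $\tau>0$ solve $\pi(\tau)=1-\alpha$.

(a) Then $CP_n\to(2\Phi(\bar\tau)-1)^p$. Here $\bar\tau=\tau$ if the center is $\hat\theta_{LS}$. If the center is $\hat\theta$, then $\bar\tau=\max(\tau,c)$ for (IC) and $\bar\tau=\tau+c$ for (L).

(b) Suppose instead that the center is obtained from $\hat\theta$ by setting to zero the coordinates with $\|x_j\|\,|\hat\theta_j|\le a_n$, where $a_n\to\infty$ and $a_n=o(\sqrt n)$, and that its residuals are resampled. Then $CP_n\to1$.
\end{proposition}

\begin{proof}
(a) Take $\sigma=1$ and an arbitrary sequence of parameters. Along a subsequence, their zero set $N$ is constant. The $t_j$, $j\in N$, are independent standard normal. The bounds at the start of Step 1 give $\|d\|=O_p(1)$, so \eqref{couple} holds.

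In both samples, variable $j$ is selected if $|t_j|>c+o_p(1)$ and dropped if $|t_j|<c-o_p(1)$. For (L) this is \eqref{kkt}. For (IC), compare $\hat m$ with the model in which $j$ is added or removed, and use $\{RSS+O_p(1)\}(e^{C/n}-1)=c^2+o_p(1)$. Hence the bootstrap selection frequency of $j$ satisfies
\[
\hat\pi_j:=\hat r(\{j\},\mf)=\pi(\bar t_j)+o_p(1).
\]
As $\pi\ge\pi(0)>\alpha$, we have $\hat m_U=\mf$ whp. On that event, coverage can fail only if $\hat\pi_j\ge1-\alpha$ for some $j\in N$. If $N=\mf$ the converse holds too, because the width is then less than $p$ and so $\hat m_L\ne\emptyset$.

For $j\in N$, the value $\bar t_j$ is, up to $o_p(1)$, either $t_j$ or its hard- or soft-thresholded version at $c$. So $\{\hat\pi_j\ge1-\alpha\}$ differs from $\{|t_j|>\bar\tau\}$ by an event of vanishing probability. The coverage probability is therefore at least $(2\Phi(\bar\tau)-1)^{|N|}+o(1)$, with equality at $\theta=0$.

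(b) The residuals change by at most $a_n\sqrt p=o(\sqrt n)$ in norm, so the same argument applies. Now $\bar t_j=0$ whp for $j\in N$, and thus $\hat\pi_j\to\pi(0)<1-\alpha$ in probability.
\end{proof}

For AIC we have $c=\sqrt2$ and $\pi(0)\approx0.157$. With either center, $\bar\tau\approx2.696$ for $\alpha=0.1$ and $\bar\tau\approx3.059$ for $\alpha=0.05$. The limits in Proposition \ref{p3}(a) are then as follows:

\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$p$&10&15&50&100&200&500\\ \hline
$1-\alpha=0.90$&0.93&0.90&0.70&0.49&0.24&0.03\\ \hline
$1-\alpha=0.95$&0.98&0.97&0.89&0.80&0.64&0.33\\ \hline
\end{tabular}
\end{center}

In orthogonal designs, the AIC bounds are thus asymptotically valid at the 90\% level exactly when $p\le14$, and at the 95\% level exactly when $p\le23$. This suggests why the simulation of \citet{LPK19}, with $p=15$ and nine zero coefficients, found no undercoverage for AIC. [Their regressors are correlated, so the comparison is only indicative.] Part (b) covers the modified bootstrap of \citet{CL11}, which \citet{Li19} use for the Lasso. In all the valid cases of Proposition \ref{p3}, the upper bound is the full model with probability tending to one, so only the lower bound is informative.

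Conservative selectors can therefore yield valid bounds when the regressors are few and the design is favorable. Under the ordinary residual bootstrap, however, no design and no nonrandom tuning of the criteria considered here prevents the minimal coverage from vanishing as the dimension grows. Our results do not cover cross-validated tuning, local minimizers of nonconvex criteria, or $p$ of the same order as $n$. We have also not obtained a rate in Proposition \ref{p2}(a). By Proposition \ref{p3}, a bound that holds for all designs and tunings cannot decay faster than exponentially in $p$ for (IC) and (L) when $\alpha<1/2$. Whether an exponential bound holds for all designs remains open.

\end{document}
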